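\documentclass{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[square,sort,comma,numbers]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\inner}[2]{\left\langle {#1} , {#2} \right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{The sized structured quasi-Newton method of NL2SOL need not converge superlinearly}
\author{Claude}
\date{Autonomous unpublished manuscript}

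\begin{document}

\maketitle

\begin{abstract}
\noindent The structured quasi-Newton method of Dennis, Gay and Welsch, on which the least-squares solver NL2SOL is built, multiplies its approximation of the second-order part of the Hessian by a sizing factor before each update. Without this factor, the method has been known since 1981 to converge superlinearly. We show that sizing can destroy this property. In every dimension $n\ge2$, there are open sets of problems and of starting points on which the sized method, started from the zero matrix, converges only linearly, at a rate that can be arbitrarily close to one. These sets contain strongly convex separable quartics. A second example shows that linear convergence persists when the adaptive choice between the Gauss--Newton and the corrected model is included. We also characterize the minimizers at which the sized method is locally superlinearly convergent in the presence of summable errors in the steps and updates. This happens if and only if the second-order part of the Hessian is definite or zero, apart from one exceptional family in dimension two. The results apply to the structured secant equation recently proposed for augmented Lagrangian subproblems, and they suggest a simple remedy.
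\end{abstract}

\vspace{1em}\noindent\textbf{Keywords:} nonlinear least squares, structured quasi-Newton update, sizing, superlinear convergence.

\section{Introduction}

This paper is concerned with the nonlinear least-squares (NLS) problem
\begin{equation}\label{pb:nls}
	\min_{x\in\RR^n}\ \varphi(x):=\frac12\|r(x)\|^2,
\end{equation}
where $r\colon\RR^n\to\RR^{n_r}$ is a smooth function with Jacobian $J$. The gradient of the objective is $g(x)=J(x)^\top r(x)$, and its Hessian is
\[
\nabla^2\varphi(x)=J(x)^\top J(x)+S(x),\qquad S(x)=\sum_{i=1}^{n_r}r_i(x)\nabla^2r_i(x).
\]

The Gauss--Newton (GN) method discards $S$, and in general converges at best linearly when $S$ does not vanish at the solution. Structured quasi-Newton (SQN) methods replace $S(x_k)$ by a matrix $B_k$ built from first derivatives, with the aim of recovering a superlinear rate. The best known of them is due to Dennis, Gay and Welsch~\cite{dgw}. It is the basis of NL2SOL and is presented in standard texts such as~\cite[Section~10.3]{nw}. It has three ingredients: a structured secant update, a test that chooses between the GN model and the corrected one, and a \emph{sizing} factor $\tau_k\in[0,1]$ that multiplies $B_k$ before it is updated. The last ingredient, adapted from the self-scaling of Oren and Luenberger~\cite{ol}, lets $B_k$ decay quickly when the residuals tend to zero. Borie, Bastin and Dellacherie~\cite{bbd} recently extended the secant equation of NL2SOL to the augmented Lagrangian (AL) of a constrained NLS problem. In place of the sizing factor, they rely on a hybrid rule in the spirit of Fletcher and Xu~\cite{fx}, and their analysis is global. Their work is our starting point, since it raises the question of which of the two devices preserves the fast local convergence that motivates the correction.

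The local theory of SQN methods rests on the bounded deterioration principle of Broyden, Dennis and Mor\'e~\cite{bdm,dm}. Dennis and Walker~\cite{dw} proved that the update of NL2SOL is locally Q-superlinearly convergent when $\tau_k=1$. This was extended to the structured BFGS update in~\cite{dmt} and to the structured convex class in~\cite{em}. Factors computed from the residuals themselves go back to~\cite{biggs}, and superlinear convergence is known for methods that use them~\cite{yt,huschens}. Such factors automatically tend to one near a minimizer with nonzero residual. The factor of NL2SOL is different in nature, because it is a ratio of two curvatures along the last step. For unstructured updates, Nocedal and Yuan~\cite{ny} showed that a ratio of this kind can prevent superlinear convergence with unit steps, while Al-Baali~\cite{albaali} recovered superlinear convergence for a class of methods whose factor is at most one. In those works, as in the recent line-search counterexample for the DFP method~\cite{dfp}, the updated matrix is positive definite. The matrix $S$ has no reason to be definite.

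To our knowledge, superlinear convergence has thus been neither proved nor disproved for the method of~\cite{dgw} with its sizing factor. Since this factor is capped at one, the result of~\cite{albaali} suggests a positive answer. We show that the answer is negative. Our results are the following.
\begin{enumerate}[label=(\roman*), leftmargin=*, itemsep=2pt]
	\item We determine the minimizers $x_*$ at which the sized method is locally Q-superlinearly convergent when summable errors are allowed in the steps and updates (Theorem~\ref{theo:characterization}). They are those at which $S(x_*)$ is definite or zero, together with an exceptional family in dimension two. The positive part uses the sum of the positive eigenvalues of the error matrix to bound the total amount of sizing.
	\item The failure does not depend on such errors. For every $n\ge2$, we give an open set of problems, containing a strongly convex quartic, on which the exact iteration with $B_0=0$ converges only linearly from an open set of starting points (Theorem~\ref{theo:slow}). The rate can be arbitrarily close to one. On an open subset of these problems, the same happens for initial matrices arbitrarily close to $S(x_*)$.
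	\item The model selection test does not prevent the failure. We give an open set of problems and starting points on which the method with all three ingredients and its standard initialization converges only linearly (Theorem~\ref{theo:adaptive}). Every step is shorter than the previous one and decreases the objective by more than predicted, so that a trust region has no reason to intervene.
\end{enumerate}
In (ii) and (iii), the direction of the error and the matrix $B_k$ are trapped near an attracting cycle. Once per period, sizing removes the curvature information gathered during the other steps.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|\cdot\|_F$ and $\|\cdot\|_1$ are the Frobenius and nuclear norms. The vectors $e_i$ form the canonical basis. A symmetric matrix is \emph{definite} if it is positive definite or negative definite. We write $r_k$, $J_k$, $g_k$ for the values at an iterate $x_k$, and $H_*=\nabla^2\varphi(x_*)$, $S_*=S(x_*)$. All the statements concern exact arithmetic.

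Section~\ref{sec:algorithm} describes the method and its relation to AL subproblems. Section~\ref{sec:analysis} contains the characterization, and Section~\ref{sec:linear} the two examples. A short numerical verification, needed for the second example only, is given in Appendix~\ref{appendix:cycle}.

\section{The algorithm}\label{sec:algorithm}

\subsection{Sized structured update}

We work near a point $x_*$ that satisfies the following conditions. The second one is only needed in Section~\ref{sec:analysis}.
\begin{assumption}\label{assumption:minimizer}
	The function $r$ is of class $C^2$ near $x_*$, $g(x_*)=0$, and $H_*$ is positive definite.
\end{assumption}
\begin{assumption}\label{assumption:lipschitz}
	The second derivatives of $r$ are Lipschitz continuous near $x_*$.
\end{assumption}

Given a step $s_k=x_{k+1}-x_k$, the standard and the structured secant vectors are
\begin{equation}\label{eq:secant_vectors}
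	y_k=g_{k+1}-g_k,\qquad \tilde y_k=(J_{k+1}-J_k)^\top r_{k+1}.
\end{equation}
The sizing factor of~\cite{dgw} is
\begin{equation}\label{eq:sizing}
	\tau_k=\min\left(1,\frac{|\inner{s_k}{\tilde y_k}|}{|\inner{s_k}{B_ks_k}|}\right),
\end{equation}
with $\tau_k=1$ if the denominator vanishes. With $v_k=\tilde y_k-\tau_kB_ks_k$, the update is
\begin{equation}\label{eq:update}
	B_{k+1}=\tau_kB_k+\frac{v_ky_k^\top+y_kv_k^\top}{\inner{y_k}{s_k}}-\frac{\inner{v_k}{s_k}}{\inner{y_k}{s_k}^2}\,y_ky_k^\top .
\end{equation}
It satisfies $B_{k+1}s_k=\tilde y_k$. If $A$ is a symmetric matrix such that $As_k=\tilde y_k$, expanding the products shows that~\eqref{eq:update} is equivalent to
\begin{equation}\label{eq:product_form}
	B_{k+1}-A=\Pi_k(\tau_kB_k-A)\Pi_k^\top,\qquad \Pi_k=I-\frac{y_ks_k^\top}{\inner{y_k}{s_k}}.
\end{equation}
The resulting method is stated in Algorithm~\ref{algo:sized}.

\begin{algorithm}
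	\caption{Sized structured quasi-Newton method}\label{algo:sized}
	\begin{algorithmic}[1]
		\Require Initial point $x_0$, symmetric matrix $B_0$ (by default, $B_0=0$)
		\For{$k=0,1,2,\ldots$, as long as $g_k\ne0$}
		\State Set $H_k\gets J_k^\top J_k+B_k$ and solve $H_ks_k=-g_k$
		\State Set $x_{k+1}\gets x_k+s_k$ and compute $y_k$, $\tilde y_k$ by~\eqref{eq:secant_vectors}
		\State Compute $\tau_k$ by~\eqref{eq:sizing} and $B_{k+1}$ by~\eqref{eq:update}
		\EndFor
	\end{algorithmic}
\end{algorithm}

\subsection{Model selection and constraints}\label{subsec:selection}

Two models of $\varphi(x_k+s)$ are available at iteration $k$, namely
\[
m_k^{\mathrm{GN}}(s)=\tfrac12\|r_k+J_ks\|^2,\qquad m_k(s)=m_k^{\mathrm{GN}}(s)+\tfrac12\inner{s}{B_ks}.
\]
Algorithm~\ref{algo:sized} always uses the second one. What we call the \emph{adaptive method} adds the selection test of~\cite{dgw}. It starts with $B_0=0$ and with the GN model as its current model. Each step minimizes the current model, and $B_k$ is sized and updated whichever model is used. The two models are exchanged for the next iteration if the absolute error made by the current one in predicting $\varphi(x_{k+1})$ exceeds $1.5$ times that made by the other.

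The hybrid rule of~\cite{bbd} instead selects the corrected model when
\begin{equation}\label{eq:hybrid}
	\varphi(x_k)-\varphi(x_{k+1})\le\kappa_{\mathrm{hyb}}\,\varphi(x_k),
\end{equation}
where $\kappa_{\mathrm{hyb}}\in(0,1)$. This test always holds near a minimizer with $\varphi(x_*)>0$, so that adding it to Algorithm~\ref{algo:sized} changes nothing there.

Our results also cover the AL subproblems of~\cite{bbd}. For constraints $c(x)=0$, multipliers $\lambda$ and a penalty parameter $\mu$, the AL differs by a constant from the objective of~\eqref{pb:nls} with the residual vector $\big(r,\sqrt\mu\,(c+\lambda/\mu)\big)$. If $C$ is the Jacobian of $c$, the structured vector in~\eqref{eq:secant_vectors} then becomes
\[
(J_{k+1}-J_k)^\top r_{k+1}+(C_{k+1}-C_k)^\top(\lambda+\mu c_{k+1}),
\]
which is the one derived in~\cite{bbd}. Linear equalities and a fixed set of active bounds are handled by restricting the problem to an affine subspace. The algorithm of~\cite{bbd} itself uses a symmetric rank-one update without sizing, and is not affected by our negative results.

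\section{Convergence analysis}\label{sec:analysis}

Steps are often computed by a truncated iterative method, and the classical local theory tolerates summable errors. We therefore call \emph{perturbed run} of Algorithm~\ref{algo:sized}, with errors $\varepsilon_k\ge0$, a sequence in which the steps only satisfy
\begin{equation}\label{eq:inexact}
	\|H_ks_k+g_k\|\le\varepsilon_k\|g_k\|,
\end{equation}
and in which a symmetric matrix of norm at most $\varepsilon_k$ is added to~\eqref{eq:update}. We say that the method is \emph{stably superlinear} at $x_*$ if there is $\delta>0$ with the following property. In every perturbed run such that
\begin{equation}\label{eq:admissible}
	\|x_0-x_*\|\le\delta,\qquad\|B_0-S_*\|\le\delta,\qquad\sum_k\varepsilon_k\le\delta,
\end{equation}
the matrices $H_k$ are nonsingular, the products $\inner{y_k}{s_k}$ are nonzero, and the iterates either reach $x_*$ or converge to it Q-superlinearly. This includes local Q-superlinear convergence of the exact iteration.

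The method is invariant under affine changes of variables, which only alter~\eqref{eq:inexact} and~\eqref{eq:admissible} by constant factors. We may thus assume in the proofs that
\begin{equation}\label{eq:normalization}
	x_*=0,\qquad H_*=I,\qquad S_*=A .
\end{equation}
We write
\[
E_k=B_k-A,\qquad u_k=\frac{s_k}{\|s_k\|},\qquad P_k=I-u_ku_k^\top,\qquad q_k=\inner{u_k}{Au_k},
\]
and $\delta_k=\|x_k\|+\|x_{k+1}\|+\varepsilon_k$. Unless stated otherwise, the constants in the $O(\cdot)$ terms of this section only depend on the problem. We first describe the effect of one update.

\begin{lemma}\label{lemma:one_step}
	Suppose that Assumptions~\ref{assumption:minimizer} and~\ref{assumption:lipschitz} hold. If $x_k\ne x_{k+1}$ are close enough to $0$, then $\inner{y_k}{s_k}>0$ and
	\begin{equation}\label{eq:error_recurrence}
		E_{k+1}=P_k\big(\tau_kE_k-(1-\tau_k)A\big)P_k+O\big((1+\|E_k\|)\,\delta_k\big).
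	\end{equation}
	Moreover, if $\tau_k<1$, then
	\begin{equation}\label{eq:sizing_identity}
		\tau_k\,\big|q_k+\inner{u_k}{E_ku_k}\big|=|q_k|+O(\delta_k).
	\end{equation}
\end{lemma}
\begin{proof}
	Taylor's theorem gives $y_k=s_k+O(\delta_k\|s_k\|)$ and $\tilde y_k=As_k+O(\delta_k\|s_k\|)$, where the term $\varepsilon_k$ of $\delta_k$ is not needed. Hence $\inner{y_k}{s_k}\ge\frac12\|s_k\|^2$ and $\Pi_k=P_k+O(\delta_k)$. For fixed $\tau_k$, replacing $\tilde y_k$ by $As_k$ changes~\eqref{eq:update} by $O(\delta_k)$, so that~\eqref{eq:error_recurrence} follows from~\eqref{eq:product_form}. Identity~\eqref{eq:sizing_identity} is~\eqref{eq:sizing} after division by $\|s_k\|^2$.
\end{proof}

The obstacle to bounded deterioration is the term $(1-\tau_k)A$ in~\eqref{eq:error_recurrence}. Even when $A$ is definite, it can be much larger in norm than $E_k$. It has a fixed sign in that case, however, and we exploit this through the sum of the positive eigenvalues of a symmetric matrix,
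\[
\Psi(E)=\max\{\tr(EX)\mid 0\preceq X\preceq I\}.
\]
This function is Lipschitz continuous, positively homogeneous and nondecreasing for the order $\preceq$. For a unit vector $u$ and $P=I-uu^\top$, we have the standard pinching inequalities
\begin{equation}\label{eq:pinching}
	\Psi(PEP)+\max\big(0,\inner{u}{Eu}\big)\le\Psi(E),\qquad \|PEP\|_1+|\inner{u}{Eu}|\le\|E\|_1.
\end{equation}
The first one holds because $0\preceq PXP\preceq PXP+uu^\top\preceq I$ whenever $0\preceq X\preceq I$. The second one follows since $\|E\|_1=\Psi(E)+\Psi(-E)$.

\begin{theorem}\label{theo:characterization}
	Suppose that Assumptions~\ref{assumption:minimizer} and~\ref{assumption:lipschitz} hold. Algorithm~\ref{algo:sized} is stably superlinear at $x_*$ if and only if one of the following conditions holds:
	\begin{enumerate}[label=(\alph*), leftmargin=*, itemsep=2pt]
		\item $S_*$ is definite;
		\item $S_*=0$;
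		\item $n=2$ and $\tr(H_*^{-1}S_*)=0$.
	\end{enumerate}
\end{theorem}
\begin{proof}
	We use the normalization~\eqref{eq:normalization} and start with sufficiency. Since $H_k=I+E_k+O(\|x_k\|)$ and $g_k=x_k+O(\|x_k\|^2)$, there is $\bar\delta\in(0,1)$ such that, whenever $\|x_k\|$, $\|E_k\|$ and $\varepsilon_k$ are at most $\bar\delta$, the matrix $H_k$ is nonsingular, Lemma~\ref{lemma:one_step} applies, and
	\begin{equation}\label{eq:step_error}
		\|x_{k+1}\|\le\big(2\|E_ku_k\|+O(\|x_k\|+\varepsilon_k)\big)\|x_k\|\le\tfrac12\|x_k\|.
	\end{equation}
	In case (a), we also take $\bar\delta$ smaller than the moduli of the eigenvalues of $A$. We show by induction that $\|E_k\|\le\bar\delta$ for all $k$ if $\delta\le\bar\delta$ is small enough. Assume that this holds up to index $k$. Then $\sum_{j\le k}\delta_j\le4\delta$ by~\eqref{eq:step_error}, and~\eqref{eq:error_recurrence} gives
	\begin{equation}\label{eq:deterioration}
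		E_{j+1}=P_jE_jP_j+O\big((1-\tau_j)+\delta_j\big),\qquad j\le k.
	\end{equation}

	Consider first case (a). Relations~\eqref{eq:error_recurrence} and~\eqref{eq:sizing_identity} are unchanged when $A$ and all the $E_j$ change sign, so we may assume that $A\succ0$. Then $q_j$ and $q_j+\inner{u_j}{E_ju_j}$ are positive, and~\eqref{eq:sizing_identity} yields
	\[
	(1-\tau_j)\,\lambda_{\min}(A)\le(1-\tau_j)\,q_j\le\max\big(0,\inner{u_j}{E_ju_j}\big)+O(\delta_j).
	\]
	Since $P_jAP_j\succeq0$ and $\tau_j\in[0,1]$, we deduce from~\eqref{eq:error_recurrence} and~\eqref{eq:pinching} that
	\[
	\Psi(E_{j+1})\le\Psi(P_jE_jP_j)+O(\delta_j)\le\Psi(E_j)-(1-\tau_j)\,\lambda_{\min}(A)+O(\delta_j).
	\]
	As $\Psi\ge0$, summing gives $\sum_{j\le k}(1-\tau_j)=O(\delta)$. By~\eqref{eq:deterioration}, $\|E_{k+1}\|_F=O(\delta)$ with a constant independent of $k$. This completes the induction and shows that $\sum_k(1-\tau_k)<\infty$.

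	In cases (b) and (c), we have $\|P_jAP_j\|_1=|q_j|$. Indeed, in case (c) this matrix has rank at most one and trace $-q_j$. By~\eqref{eq:sizing_identity}, $(1-\tau_j)|q_j|\le\tau_j|\inner{u_j}{E_ju_j}|+O(\delta_j)$. Hence, by~\eqref{eq:error_recurrence} and~\eqref{eq:pinching},
	\[
	\|E_{j+1}\|_1\le\tau_j\|P_jE_jP_j\|_1+(1-\tau_j)|q_j|+O(\delta_j)\le\tau_j\|E_j\|_1+O(\delta_j).
	\]
	This again completes the induction. It also shows that $\|E_k\|_1$ converges and that $\sum_k(1-\tau_k)\|E_k\|_1<\infty$.

	In all three cases, an infinite run therefore satisfies $E_k\to0$ or $\sum_k(1-\tau_k)<\infty$. In the second alternative, the remainders in~\eqref{eq:deterioration} are summable, and the classical inequality $\|P_kE_kP_k\|_F^2\le\|E_k\|_F^2-\|E_ku_k\|^2$ gives $\sum_k\|E_ku_k\|^2<\infty$. Thus $E_ku_k\to0$ in both alternatives, and the convergence is Q-superlinear by~\eqref{eq:step_error}.

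	We turn to necessity, and assume that (a), (b) and (c) all fail. There is then a unit vector $u$ such that
	\[
	\inner{u}{Au}=0\qquad\text{and}\qquad PAP\ne0,\qquad\text{where }P=I-uu^\top.
	\]
	If $A$ is singular, we take $u$ in its kernel, so that $PAP=A$. Otherwise $A$ is indefinite, and we take any $u$ with $\inner{u}{Au}=0$. If $n=2$, then $\tr(PAP)=\tr A\ne0$. If $n\ge3$, then $PAP\ne0$ because $A-PAP$ has rank at most two. We also fix a unit vector $w$ with $\|PAPw\|=\|PAP\|$.

	Suppose, for a contradiction, that the method is stably superlinear with constant $\delta$, and define
	\[
	\chi_k=\frac{\|H_kx_k-g_k\|}{\|g_k\|}.
	\]
	If $\chi_k<\varepsilon_k$, every point $x_{k+1}$ close enough to $0$ satisfies~\eqref{eq:inexact}. Moreover, $\chi_k\to0$ along every infinite run satisfying~\eqref{eq:admissible}. Indeed, $\sum_k\delta_k<\infty$ along such a run, and~\eqref{eq:error_recurrence} gives, for large $k$,
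	\[
	\|E_{k+1}\|_F\le\max(\|E_k\|_F,\|A\|_F)+O\big((1+\|E_k\|)\delta_k\big).
	\]
	The matrices $H_k$ are thus bounded, and $H_kx_k-g_k=H_kx_{k+1}-(H_ks_k+g_k)=o(\|x_k\|)$.

	We now build a run along which $\chi_k$ does not tend to zero. It starts from $B_0=A$ and any $x_0\ne0$ with $\|x_0\|\le\delta$. It proceeds in stages $j=1,2,\ldots$, and maintains a threshold $\eta$, initially equal to $\delta/4$. Let $\sigma_j=2^{-j-1}\delta$. At stage $j$, we take exact steps until $\chi_k<\sigma_j$. This happens eventually, since $\chi_k\to0$ along an infinite run and $\chi_k=0$ just before an exact step that reaches $0$. We then use the error $\varepsilon_k=\sigma_j$ to move to $x_{k+1}=tu$, with $t>0$ small, and to add $\pm\sigma_juu^\top$ to the update so that $|\inner{u}{B_{k+1}u}|\ge\sigma_j$. The step to $0$ is itself allowed by~\eqref{eq:inexact}, so the denominator of~\eqref{eq:update} is nonzero at $t=0$, and $B_{k+1}$ remains bounded as $t\to0$.

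	If $\chi_{k+1}\ge\eta$, the stage ends. Otherwise, we use the error $\varepsilon_{k+1}=\eta$ to move to $x_{k+2}=t'w$, with $t'\in(0,t^2]$ small enough, and we then halve $\eta$ and end the stage. In this case, with constants that may depend on the stage, $u_{k+1}=-u+O(t)$. Hence $\tau_{k+1}=O(t)$ by~\eqref{eq:sizing}, and $E_{k+2}=-PAP+O(t)$, because we do not perturb this update. If $t$ was chosen small enough, it follows that $\chi_{k+2}\ge\frac12\|PAP\|$.

	The errors of this run sum to at most $\delta$. If $\eta$ is halved infinitely often, then $\chi_k\ge\frac12\|PAP\|$ infinitely often. Otherwise, $\eta$ is eventually constant and $\chi_k\ge\eta$ infinitely often. Both conclusions contradict $\chi_k\to0$.
\end{proof}

Condition (a) is restrictive. If the residuals are affine in one of the variables, such as an amplitude in a regression model or a free slack variable in an AL subproblem, then $S_*$ has a zero diagonal entry and cannot be definite. On the other hand, the hybrid test provides a remedy.

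\begin{corollary}\label{coro:remedy}
	Suppose that Assumptions~\ref{assumption:minimizer} and~\ref{assumption:lipschitz} hold, and modify Algorithm~\ref{algo:sized} by setting $\tau_k=1$ whenever~\eqref{eq:hybrid} holds. The resulting method is stably superlinear at $x_*$.
\end{corollary}
\begin{proof}
	If $r(x_*)\ne0$, then $\tau_k=1$ near $x_*$, and the sufficiency argument applies directly from~\eqref{eq:deterioration}, as in~\cite{dw}. If $r(x_*)=0$, then $S_*=0$, and the argument for case (b) is valid for arbitrary $\tau_k\in[0,1]$.
\end{proof}

\section{Linear convergence of the exact iteration}\label{sec:linear}

The runs built in the proof of Theorem~\ref{theo:characterization} rely on carefully chosen errors. We now show that the exact iteration can fail on open sets of problems. The strategy is to find an attracting cycle of a scale-invariant limit of the method, and then to transfer it to the method itself.

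\subsection{The limit iteration}\label{subsec:limit}

Under the normalization~\eqref{eq:normalization}, dropping the higher-order terms amounts to setting $\varphi=\frac12\|x\|^2$ up to a constant, $J^\top J=I-A$, $y=s$ and $\tilde y=As$. One iteration then maps $(x,B)$ to $(x+s,B^+)$, where, with $u=s/\|s\|$ and $P=I-uu^\top$,
\begin{equation}\label{eq:limit}
	\begin{gathered}
		s=-(I-A+B)^{-1}x,\qquad \tau=\frac{|\inner{u}{Au}|}{\max\big(|\inner{u}{Au}|,|\inner{u}{Bu}|\big)},\\
		B^+=A+P(\tau B-A)P.
	\end{gathered}
\end{equation}
A \emph{state} is a pair $z=(\ell,B)$ made of a line $\ell$ through the origin and a symmetric matrix $B$. The state of an iterate is formed by the line spanned by $x_k-x_*$ and by $B_k$. We call a state \emph{regular} if $I-A+B\succ0$, $x+s\ne0$, and the denominator of $\tau$ is nonzero. Regular states form an open set, on which~\eqref{eq:limit} defines a continuous map $T$.

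The \emph{indicators} of an iteration are the four numbers
\[
\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|},\quad \frac{\|s_k\|}{\|x_k-x_*\|},\quad \frac{m_k(s_k)-\varphi(x_{k+1})}{\|s_k\|^2},\quad \frac{m^{\mathrm{GN}}_k(s_k)-\varphi(x_{k+1})}{\|s_k\|^2}.
\]
We call the first one the \emph{contraction factor}. For the limit iteration, the indicators are continuous functions of the state, and the last two equal $\frac12\inner{u}{(B-A)u}$ and $-\frac12\inner{u}{Au}$.

Let $\calG$ be the compact group of orthogonal matrices that commute with $A$. It acts on states by the isometries $Q\cdot(\ell,B)=(Q\ell,QBQ^\top)$, which commute with $T$ and preserve the indicators. A \emph{return map} is a smooth map of the form
\[
R(z)=Q(z)\cdot T^N(z),\qquad Q(z)\in\calG,
\]
defined on an open set of states for which $z,T(z),\ldots,T^{N-1}(z)$ are regular. A fixed point of a smooth map is \emph{attracting} if the differential at that point has spectral radius less than one. We denote by $D$ the closed unit ball of $\RR^n$.

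\begin{proposition}\label{prop:persistence}
	Let $r^\circ\in C^2(D,\RR^{n_r})$ satisfy Assumption~\ref{assumption:minimizer} and~\eqref{eq:normalization}. Let $R$ be a return map, and let $z_0$ be a state such that $R^j(z_0)$ converges to an attracting fixed point. Suppose that the contraction factors of the states $T^k(z_0)$ have supremum less than one. Then, for every $\varepsilon>0$, there are a neighborhood $\calR$ of $r^\circ$ in $C^2(D,\RR^{n_r})$, a neighborhood $\calZ$ of $z_0$ and $\delta>0$ such that:
	\begin{enumerate}[label=(\roman*), leftmargin=*, itemsep=2pt]
		\item every $r\in\calR$ has a minimizer $x_*$ near $0$ that satisfies Assumption~\ref{assumption:minimizer} and depends continuously on $r$;
		\item if $0<\|x_0-x_*\|<\delta$ and the initial state lies in $\calZ$, Algorithm~\ref{algo:sized} generates an infinite sequence with $H_k\succ0$, and the indicators of iteration $k$ are within $\varepsilon$ of those of $T^k(z_0)$ for all $k$.
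	\end{enumerate}
\end{proposition}
\begin{proof}
	Statement (i) follows from the implicit function theorem. The states $T^k(z_0)$ and their images under $\calG$ lie in a compact set of regular states. We enlarge it to a compact $\calG$-invariant neighborhood $\calK$ made of regular states with contraction factors less than one.

	We first consider one iteration whose state lies in $\calK$. We can write
	\begin{gather*}
		g_k=W_1(x_k-x_*),\qquad J_k^\top J_k=W_2,\qquad y_k=W_3s_k,\qquad\tilde y_k=W_4s_k,\\
		\varphi(x_{k+1})=\varphi(x_k)+\inner{g_k}{s_k}+\tfrac12\inner{s_k}{W_5s_k},
	\end{gather*}
	where $W_1$, $W_3$, $W_5$ are averages of $\nabla^2\varphi$ over segments, and
	\[
	W_4=\sum_i r_i(x_{k+1})\int_0^1\nabla^2r_i(x_k+ts_k)\,dt.
	\]
	As $r\to r^\circ$ and $x_k-x_*\to0$, we have $W_1\to I$ and $W_2\to I-A$. Hence $s_k\to0$, so that $W_3,W_5\to I$ and $W_4\to A$, uniformly over $\calK$. The next state and the indicators are continuous functions of the current state and of $W_1,\ldots,W_5$ near these limits. By shrinking $\calR$ and $\delta$, we thus make them uniformly as close as we wish to those of the limit iteration, provided that $\|x_k-x_*\|<\delta$. In particular, $0<\|x_{k+1}-x_*\|<\|x_k-x_*\|$.

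	Next, in local coordinates and for a suitable norm, $R$ is a contraction on a ball centered at the fixed point. The orbit of $z_0$ enters this ball after finitely many iterations. Therefore, for every $\varepsilon'>0$ there is $\delta'>0$ with the following property. Any finite or infinite sequence $(\hat z_j)_j$ such that $\hat z_0$ is within $\delta'$ of $z_0$, and each $\hat z_{j+1}$ is within $\delta'$ of $R(\hat z_j)$, stays within $\varepsilon'$ of $(R^j(z_0))_j$.

	Finally, let $z'_k$ be the states of Algorithm~\ref{algo:sized}, and set
	\[
	Q_0=I,\qquad \hat z_j=Q_j\cdot z'_{jN},\qquad Q_{j+1}=Q(\hat z_j)Q_j.
	\]
	We fix a small $\varepsilon'$, then $\delta'$, and then $\calR$, $\calZ$ and $\delta$. If $\hat z_j$ is within $\varepsilon'$ of $R^j(z_0)$, the one-step estimate and the invariance under $\calG$ show that the next $N$ states lie in $\calK$, that the distance to $x_*$ decreases, and that $\hat z_{j+1}$ is within $\delta'$ of $R(\hat z_j)$. By induction, this holds for all $j$. Statement (ii) follows from the uniform continuity of $T$ and of the indicators on $\calK$.
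\end{proof}

\subsection{Planar states}

Let $n=2$ and $A=\diag(a,-b)$. After one iteration, $B-A$ has rank at most one, and the state is described by three numbers. In the absence of sizing, a reduction of this kind underlies Powell's study of the DFP method on quadratics~\cite{powell}. We write $u_\theta=(\cos\theta,\sin\theta)$ and $w_\theta=(-\sin\theta,\cos\theta)$. For $t,\alpha>0$, the \emph{planar state} $[\theta,t,\alpha]$ is given by
\[
x=u_\theta+(1+\alpha)\,t\,w_\theta,\qquad B=A+\alpha\,w_\theta w_\theta^\top .
\]
It only depends on $\theta$ modulo $\pi$.

\begin{lemma}\label{lemma:planar}
	Every planar state is regular. Let
	\[
	h=\frac{t^2}{1+t^2},\qquad\theta^+=\theta+\arctan t,\qquad q=a-(a+b)\sin^2\theta^+ .
	\]
	Then $\tau=|q|/\max(|q|,|q+\alpha h|)$ and $T[\theta,t,\alpha]=[\theta^+,t^+,\alpha^+]$, with
	\begin{equation}\label{eq:planar}
		\alpha^+=\tau\alpha(1-h)+(1-\tau)(q+b-a),\qquad t^+=\frac1{t\,(1+\alpha^+)},
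	\end{equation}
	provided that $\alpha^+>0$. The contraction factor is $\alpha t\,\big(1+(1+\alpha)^2t^2\big)^{-1/2}$, the last two indicators are $\alpha h/2$ and $-q/2$, and the next step has length $\alpha h\sqrt{1+(t^+)^2}\,\|s\|$.
\end{lemma}
\begin{proof}
	We have $s=-(u_\theta+tw_\theta)=-\sqrt{1+t^2}\,u_{\theta^+}$. Hence $\inner{u}{Au}=q$, $\inner{u}{Bu}=q+\alpha h$, and these numbers are not both zero. Since $P=w_{\theta^+}w_{\theta^+}^\top$, the expression of $\alpha^+$ follows from $\inner{w_\theta}{w_{\theta^+}}^2=1-h$ and $\inner{w_{\theta^+}}{Aw_{\theta^+}}=a-b-q$. The remaining claims follow from
	\[
	x+s=\alpha t\,w_\theta=\alpha h\sqrt{1+t^2}\,\big(u_{\theta^+}+t^{-1}w_{\theta^+}\big).\qedhere
	\]
\end{proof}

We look for cycles of $N$ states $[\theta_{k-1},t_k,\alpha_k]$, $k=1,\ldots,N$, with $\theta_0=0$, in which only the last step is sized. With $h_k=t_k^2/(1+t_k^2)$, the other steps obey the recurrence
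\begin{equation}\label{eq:free}
	\alpha_{k+1}=\alpha_k(1-h_k),\qquad t_{k+1}=\frac{1}{t_k(1+\alpha_{k+1})},\qquad k=1,\ldots,N-1,
\end{equation}
which involves neither $A$ nor the angles. If the last step restores the value $\alpha_1$, the cycle closes after half a turn when
\begin{equation}\label{eq:closing}
	t_N\,t_1\,(1+\alpha_1)=1,\qquad\sum_{k=1}^N\arctan t_k=\pi .
\end{equation}
Such a cycle is not attracting, because a shift of the angle is neither damped nor amplified to first order. A small change of $b$ will make it attracting. The next lemma is the form of the classical fold bifurcation~\cite{kuznetsov} that we need, with an estimate of the basin of attraction.

\begin{lemma}\label{lemma:fold}
	Consider, near the origin of $\RR\times\RR^2$, the maps $(\theta,v)\mapsto(\theta^+,v^+)$ given by
	\[
	\theta^+=\theta+\Theta(v),\qquad v^+=G\big(v,(\theta^+)^2,\varepsilon\big),
	\]
	where $\Theta$ and $G$ are smooth, $\Theta(0)=0$, and
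	\[
	G(v,\omega,\varepsilon)=Mv+(\varepsilon-K\omega)\,d+O(\|v\|^2+\omega^2+\varepsilon^2).
	\]
	Suppose that $K>0$, that $M$ has spectral radius less than one, and that $\kappa:=\Theta'(0)(I-M)^{-1}d\ne0$. Let $L_0>0$. For all small $\varepsilon>0$, the map has an attracting fixed point. Every orbit with $|\theta|+\|v\|\le L_0\varepsilon$ at the start converges to it, and stays within $O(\sqrt\varepsilon)$ of the origin.
\end{lemma}
\begin{proof}
	Changing the sign of $\theta$ if necessary, we assume that $\kappa>0$. We use the coordinates $\sigma=\theta+\Theta'(0)(I-M)^{-1}v$ and $v$, and a norm $|\cdot|$ on $\RR^2$ for which $|M|<1$. Let $\bar\sigma=\sqrt{\varepsilon/K}$ and
	\[
	V=\{(\sigma,v)\mid-\bar\sigma/2\le\sigma\le2\bar\sigma,\ |v|\le L\varepsilon\},\qquad V_0=V\cap\{\sigma\ge\bar\sigma/2\}.
	\]
	We fix $L>3|d|/(1-|M|)$ so large that $V$ contains the prescribed starting points for small $\varepsilon$. On $V$, we have $\theta^+=\sigma+O(\varepsilon)$, and therefore
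	\[
	\sigma^+=\sigma+\kappa(\varepsilon-K\sigma^2)+O(\varepsilon^{3/2}),\qquad v^+=Mv+(\varepsilon-K\sigma^2)d+O(\varepsilon^{3/2}).
	\]
	Since $|\varepsilon-K\sigma^2|\le3\varepsilon$, the bound on $v$ is preserved. The function $\sigma+\kappa(\varepsilon-K\sigma^2)$ is increasing on the relevant interval. It moves the points of $[-\bar\sigma/2,\bar\sigma/2]$ up by at least $3\kappa\varepsilon/4$, and the point $2\bar\sigma$ down by $3\kappa\varepsilon$. Hence $V$ and $V_0$ are mapped into themselves, and every orbit in $V$ enters $V_0$.

	On the convex set $V_0$, the partial derivatives are
	\begin{gather*}
		\partial_\sigma\sigma^+=1-2\kappa K\sigma+O(\varepsilon),\qquad\partial_v\sigma^+=O(\sqrt\varepsilon),\\
		\partial_\sigma v^+=O(\sqrt\varepsilon),\qquad\partial_vv^+=M+O(\sqrt\varepsilon).
	\end{gather*}
	For the norm $|\sigma|+\varepsilon^{1/4}|v|$, the norm of the differential is thus at most
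	\[
	\max\big(1-\kappa\sqrt{K\varepsilon}+O(\varepsilon^{3/4}),\ |M|+O(\varepsilon^{1/4})\big)<1 .
	\]
	The contraction principle concludes the proof.
\end{proof}

\subsection{Arbitrarily slow convergence}

For $n\ge2$ and $b>0$, we consider the residuals
\[
r^b(x)=\Big(x_1,\ \sqrt{1+b}\,x_2,\ x_3,\ \ldots,\ x_n,\ \sqrt{b/2}\,(1-x_2^2)\Big),
\]
where the subscripts denote components. The objective is the strongly convex function
\[
\varphi(x)=\frac b4+\frac12\|x\|^2+\frac b4x_2^4 .
\]
It satisfies~\eqref{eq:normalization} with $A=-b\,e_2e_2^\top$, and the Jacobian has full column rank everywhere.

\begin{theorem}\label{theo:slow}
	Let $n\ge2$. There are arbitrarily large values of $b$ for which one can find a neighborhood $\calR$ of $r^b$ in $C^2(D,\RR^{n+1})$, a nonempty open cone $\calC\subset\RR^n\setminus\{0\}$ and $\delta>0$ such that every $r\in\calR$ has a minimizer $x_*$ satisfying Assumption~\ref{assumption:minimizer} and the following properties.
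	\begin{enumerate}[label=(\roman*), leftmargin=*, itemsep=2pt]
		\item If $x_0-x_*\in\calC$, $\|x_0-x_*\|<\delta$ and $\|B_0\|<\delta$, Algorithm~\ref{algo:sized} generates an infinite sequence such that, for all $k$, $H_k\succ0$, $\varphi(x_{k+1})<m_k(s_k)$ and
		\begin{equation}\label{eq:slow}
			1-\frac2b<\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}<1-\frac1b .
		\end{equation}
		\item If $S_*$ is not definite, every neighborhood of $(x_*,S_*)$ contains a nonempty open set of pairs $(x_0,B_0)$ for which the conclusions of (i) hold for all $k\ge1$.
	\end{enumerate}
\end{theorem}
\begin{proof}
	The plane spanned by $e_1$ and $e_2$ is invariant under the limit iteration. We identify planar states with states in $\RR^n$ by adding zero entries, so that Lemma~\ref{lemma:planar} applies with $a=0$. Let $N$ be a large odd integer. We construct a cycle of length $N$, make it attracting among planar states, check that it attracts all nearby states, and finally return to Algorithm~\ref{algo:sized}.

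	\emph{Construction of the cycle.} Setting $t_0=1/(t_1(1+\alpha_1))$, we have $1+\alpha_k=1/(t_{k-1}t_k)$, and~\eqref{eq:free} becomes
	\begin{equation}\label{eq:three_term}
		t_{k+1}=t_{k-1}\,\frac{1+t_k^2}{1+t_{k-1}t_k^3}.
	\end{equation}
	Let $t_0=X/N$ and $t_1=Y/N$ with $(X,Y)\in[2,4]^2$. As long as the terms are at most $5/N$, the fraction in~\eqref{eq:three_term} is $1+O(N^{-2})$. By induction, for $k\le N$, $Nt_k$ equals $X+O(1/N)$ if $k$ is even and $Y+O(1/N)$ if $k$ is odd. Since $N$ is odd, conditions~\eqref{eq:closing} take the form
	\[
	Y-X=O(1/N),\qquad \tfrac12(X+Y)-\pi=O(1/N),
	\]
	with right-hand sides that are continuous in $(X,Y)$. By Brouwer's theorem, they have a solution. For this solution, with $\bar b:=\alpha_1$,
	\begin{equation}\label{eq:asymptotics}
		t_k=\frac\pi N\big(1+O(1/N)\big),\qquad \bar b=\frac{N^2}{\pi^2}\big(1+O(1/N)\big),\qquad\alpha_kh_k=1+O(1/N).
	\end{equation}

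	Take $b=\bar b$ and start from $\bar z=[0,t_1,\bar b]$, whose matrix is $B=0$. For $1\le k<N$, the angle $\theta_k$ lies between $\arctan t_1$ and $\pi-\arctan t_N$. The number $q_k=-\bar b\sin^2\theta_k$ therefore satisfies $-q_k\ge1-O(1/N)$, so that $0<\alpha_kh_k<-2q_k$. This means that $|q_k+\alpha_kh_k|<|q_k|$, and hence that $\tau=1$ at these states and at all nearby ones. At step $N$, we have $\theta_N=\pi$ and $q_N=0$. Thus $\tau=0$, and~\eqref{eq:planar} and~\eqref{eq:closing} give $T^N(\bar z)=\bar z$. The contraction factors along this cycle are
	\begin{equation}\label{eq:cycle_rate}
		\frac{1-t_{k-1}t_k}{\sqrt{1+t_{k-1}^2}}=1-\frac{3}{2\bar b}\big(1+O(1/N)\big).
	\end{equation}

	\emph{Attraction among planar states.} We describe a nearby state $[\theta,t,\alpha]$ and a nearby parameter $b$ by $\theta$ and
	\[
	v=(\xi,\zeta)=\Big(\log\frac t{t_1},\ \log\frac{1+\alpha}{1+\bar b}\Big),\qquad\varepsilon=\log\frac{1+b}{1+\bar b}.
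	\]
	After $N$ steps, the angle is $\theta^+=\theta+\Theta(v)$ modulo $\pi$, where $\Theta$ is the sum in~\eqref{eq:closing} minus $\pi$. At the last step,
	\[
	\tau=\frac{b\sin^2\theta^+}{\alpha_Nh_N-b\sin^2\theta^+},\qquad\alpha^+=\tau\alpha_N(1-h_N)+(1-\tau)\,b\cos^2\theta^+,
	\]
	where $\alpha_N$ and $h_N$ now depend on $v$. These are smooth functions of $v$, $\omega=(\theta^+)^2$ and $\varepsilon$. Since $\alpha_N<\bar b$ on the cycle, we obtain, to first order, $\zeta^+=\varepsilon-K\omega$ with $K>0$.

	Let $\xi_k$ be the first-order variation of $\log t_k$, so that $\xi_1=\xi$ and $\xi_0=-\xi-\zeta$. Differentiating~\eqref{eq:three_term} gives
	\[
	\xi_{k+1}=(1-\nu_k)\,\xi_{k-1}+(2h_k-3\nu_k)\,\xi_k,\qquad\nu_k=\frac{t_{k-1}t_k^3}{1+t_{k-1}t_k^3}.
	\]
	By~\eqref{eq:asymptotics}, the two coefficients are $1+O(N^{-4})$ and $2\pi^2N^{-2}+O(N^{-3})$. Hence $\xi_k$ equals $\xi_0+O(\|v\|/N)$ for even $k$ and $\xi_1+O(\|v\|/N)$ for odd $k$. Substituting this in the recurrence and summing over the even indices, we find
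	\[
	\xi_N=p\,\xi_0+p'\xi_1,\qquad p=\frac{\pi^2}N+O(N^{-2}),\qquad p'=1+O(N^{-2}).
	\]
	To first order, $\xi^+=-\xi_N-\zeta^+$ by~\eqref{eq:planar}. The map $T^N$ thus has the form required in Lemma~\ref{lemma:fold}, with
	\[
	M=\begin{pmatrix}p-p'&p\\0&0\end{pmatrix},\qquad d=\begin{pmatrix}-1\\1\end{pmatrix}.
	\]
	The eigenvalue $p-p'=-1+\pi^2/N+O(N^{-2})$ lies in $(-1,0)$. Moreover,
	\[
	\Theta'(0)v=\sum_{k=1}^N\frac{t_k\,\xi_k}{1+t_k^2}=-\frac\pi2\zeta+O(\|v\|/N),\qquad (I-M)^{-1}d=\begin{pmatrix}-\frac12+O(1/N)\\1\end{pmatrix},
	\]
	so that $\kappa=-\pi/2+O(1/N)\ne0$.

	We now fix $N$ and take $\varepsilon>0$ small. By Lemma~\ref{lemma:fold}, the restriction of $T^N$ to planar states has an attracting fixed point $z^\varepsilon$. The state $z_0=[0,t_1,b]$ has matrix $B=0$ and coordinates $\theta=0$, $v=(0,\varepsilon)$. Its orbit converges to $z^\varepsilon$ and stays within $O(\sqrt\varepsilon)$ of the cycle. By~\eqref{eq:cycle_rate}, its contraction factors lie in a compact subset of $(1-2/b,1-1/b)$.

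	\emph{Attraction among all states.} For $z$ near $\bar z$, let $Q(z)$ be the rotation of smallest angle that fixes $e_2$ and brings the line of $T^N(z)$ into the plane of $e_1$ and $e_2$. It belongs to $\calG$, and it is the identity for planar states. The map $R(z)=Q(z)\cdot T^N(z)$ is smooth in $(z,b)$ near $(\bar z,\bar b)$, because $\tau=1$ at the first $N-1$ steps and $\tau=b\inner{u}{e_2}^2/\inner{u}{Bu}$ at the last one. At that step,
	\[
	B^+=A-PAP+\tau PBP=-b\inner{u}{e_2}\big(e_2u^\top+ue_2^\top\big)+O\big(\inner{u}{e_2}^2\big),
	\]
	and $u=\pm e_1$ on the cycle. To first order at $(\bar z,\bar b)$, the matrix of $R(z)$ therefore only varies along $e_1e_2^\top+e_2e_1^\top$, while its line stays in the plane. Both variations are tangent to the manifold of planar states.

	This manifold is invariant. At a fixed point lying on it, the differential of $R$ is thus block triangular, with a tangential and a transversal diagonal block. We have just shown that the transversal block vanishes at $(\bar z,\bar b)$. By continuity, it has spectral radius less than one at $z^\varepsilon$, so that $z^\varepsilon$ is an attracting fixed point of $R$.

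	\emph{Return to the method.} Statement (i) now follows from Proposition~\ref{prop:persistence}, since the third indicator $\alpha h/2$ is bounded away from zero along the orbit of $z_0$. The cone $\calC$ consists of the nonzero points of the lines close to that of $z_0$, so that $\calC=-\calC$.

	To prove (ii), let $u$ be a unit vector with $\inner{u}{S_*u}=0$. When $\calR$ shrinks, $S_*$ tends to $-b\,e_2e_2^\top$, so that $\inner{u}{e_2}$ and $S_*u$ tend to zero, uniformly over such vectors $u$. We may thus assume that the matrix
	\[
	\hat B=\frac{S_*uu^\top H_*+H_*uu^\top S_*}{\inner{u}{H_*u}}
	\]
	has norm less than $\delta$. Choose $w\in\calC$ with $\beta:=\inner{u}{H_*w}\ne0$. For arbitrarily small $\eta>0$, set
	\[
	B_0=S_*+\eta\,H_*ww^\top H_*,\qquad x_0=x_*-t\,(u+\eta\beta w).
	\]
	As $t\to0$, we have $s_0=tu+o(t)$ and $x_1-x_*=-t\eta\beta w+o(t)$. Since $\inner{u}{B_0u}=\eta\beta^2\ne0$, we also have $\tau_0\to0$ and $B_1\to\hat B$. For small $t>0$, the pair $(x_1,B_1)$ thus satisfies the hypotheses of (i). By continuity, this remains true for all nearby initial pairs.
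\end{proof}

The GN method has asymptotic rate $b/(1+b)$ on the problem $r^b$. By~\eqref{eq:slow}, the correction thus reduces the number of iterations by a factor of about two at most, however small the tolerance. The sizing factor is the cause. Without it, recurrence~\eqref{eq:free} would hold forever, and $\alpha_k$ would tend to zero because $t_kt_{k+1}\ge1/(1+b)$.

Adding a small quadratic form to the last residual shows that $\calR$ contains open sets of problems with $S_*$ indefinite, and others with $S_*$ negative definite. On the former, the exact iteration is not locally superlinearly convergent, by (ii). The latter show that, in case (a) of Theorem~\ref{theo:characterization}, the matrix $B_0$ close to $S_*$ cannot be replaced by the default choice $B_0=0$.

\subsection{The adaptive method}

In the previous example, the GN model is nearly exact along the sized step, and the selection test would leave the corrected model at that point. To defeat the adaptive method, we need a cycle along which sizing is milder. We use one of length five with $\tau=1/2$. If $\xi_k$ and $\eta_k$ denote the first-order variations of $\log t_k$ and $\log\alpha_k$, and $\gamma_k=\alpha_k/(1+\alpha_k)$, recurrence~\eqref{eq:free} gives
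\begin{equation}\label{eq:variations}
	\eta_{k+1}=\eta_k-2h_k\xi_k,\qquad\xi_{k+1}=-\xi_k-\gamma_{k+1}\eta_{k+1}.
\end{equation}
The following lemma is proved in Appendix~\ref{appendix:cycle}.

\begin{lemma}\label{lemma:five}
	For $N=5$, the system~\eqref{eq:free}--\eqref{eq:closing} has a solution at which the Jacobian of~\eqref{eq:closing} with respect to $(t_1,\alpha_1)$ is nonsingular. At this solution, $\log t_k$ and $\log\alpha_k$ are within $10^{-3}$ of the logarithms of the entries of Table~\ref{tab:cycle}, and
	\[
	\xi_5=0.487\,\xi_1+0.011\,\eta_1,\qquad\eta_5=0.590\,\xi_1+2.065\,\eta_1,
	\]
	each coefficient being accurate to $0.01$.
\end{lemma}

\begin{table}[htbp]
	\centering
	\caption{Recurrence~\eqref{eq:free} from $t_1=0.46258$ and $\alpha_1=1.8148$. The entries are accurate to one unit in the last place.}\label{tab:cycle}
	\begin{tabular}{cccccc}
		\hline
		$k$ & $t_k$ & $\alpha_k$ & $\arctan t_k$ & $h_k$ & $\gamma_k$\\
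		\hline
		1 & 0.462580 & 1.814800 & 0.433266 & 0.1763 & 0.6447\\
		2 & 0.866477 & 1.494917 & 0.713982 & 0.4288 & 0.5992\\
		3 & 0.622539 & 0.853857 & 0.556828 & 0.2793 & 0.4606\\
		4 & 0.994402 & 0.615368 & 0.782591 & 0.4972 & 0.3809\\
		5 & 0.768002 & 0.309411 & 0.654923 & 0.3710 & 0.2363\\
		\hline
	\end{tabular}
\end{table}

\begin{theorem}\label{theo:adaptive}
	Let $D'$ be the closed disk of radius $9$ centered at the origin of $\RR^2$. There is a nonempty open set of pairs $(r,x_0)\in C^2(D',\RR^4)\times D'$ for which the adaptive method converges to a point $x_*$ satisfying Assumption~\ref{assumption:minimizer}, with
	\[
	0.1<\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}<0.6\qquad\text{for all }k\ge2.
	\]
	At every iteration, the current model is strictly convex, the actual decrease exceeds the predicted one, and $\|s_{k+1}\|<\|s_k\|$.
\end{theorem}
\begin{proof}
	We first construct an attracting cycle, and then show how it is reached from the standard initialization.

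	\emph{The cycle.} With the solution of Lemma~\ref{lemma:five}, set
	\[
	a=\alpha_5h_5\approx0.115,\qquad\bar b=2\alpha_1-\alpha_5(1-h_5)\approx3.43,\qquad A=\diag(a,-\bar b).
	\]
	Starting from $[0,t_1,\alpha_1]$, the quantities of Lemma~\ref{lemma:planar} take the following values, with errors below $0.02$:
	\[
	\begin{array}{c|ccccc}
		k&1&2&3&4&5\\\hline
		q_k&-0.51&-2.84&-3.37&-1.20&0.11\\
		\alpha_kh_k&0.32&0.64&0.24&0.31&0.11\\
		\text{contraction factor}&0.51&0.54&0.35&0.32&0.17
	\end{array}
	\]
	For $k\le4$, we have $0<\alpha_kh_k<-q_k$, so that $\tau=1$ near these states. For $k=5$, we have exactly $q_5=a=\alpha_5h_5$. Hence $\tau=1/2$ and $\alpha^+=\alpha_1$, and the cycle closes. At all five steps, $\alpha_kh_k\le|q_k|$, which means that the corrected model predicts the objective at least as well as the GN model. By Lemma~\ref{lemma:planar}, the ratio of two consecutive step lengths is at most $0.66\sqrt2<1$.

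	\emph{Attraction.} Let $b=\bar b-\varepsilon$, and let $v$ be the deviation of $(\log t_1,\log\alpha_1)$ from its value on the cycle. Near the fifth state, $\tau=q/(q+\alpha_5h_5)$, and~\eqref{eq:planar} simplifies to
	\[
	\alpha^+=\tau\alpha_5+(1-\tau)(b-a),\qquad q=a-(a+b)\sin^2\theta^+ .
	\]
	On the cycle, the derivative of $\alpha^+$ with respect to $\varepsilon$ is $-1/2$. Its derivative with respect to $\omega=(\theta^+)^2$ is positive, since $\bar b-a>\alpha_5$. Both $\varepsilon$ and $\omega$ act on $v^+$ only through $\alpha^+$. The map $T^5$ therefore has the form required in Lemma~\ref{lemma:fold}, with $K>0$ and with $d$ a nonzero multiple of $(-\gamma_1,1)$.

	For fixed $q$, the variation of $\tau$ is $-\tau(1-\tau)\big(\eta_5+2(1-h_5)\xi_5\big)$. Using $(1-\tau)(\bar b-a-\alpha_5)=\alpha_1-\alpha_5$, we find that $M$ maps $(\xi_1,\eta_1)$ to $(\xi^+,\eta^+)$, where
	\begin{equation}\label{eq:M_five}
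		\eta^+=\frac12\Big(\eta_5+2(1-h_5)\Big(1-\frac{\alpha_5}{\alpha_1}\Big)\xi_5\Big),\qquad\xi^+=-\xi_5-\gamma_1\eta^+ .
	\end{equation}
	Each of the four maps~\eqref{eq:variations} has determinant $-1$, and~\eqref{eq:M_five} has determinant $-1/2$. Thus $\det M=-1/2$. The coefficient of $\xi_5$ inside the parentheses is about $1.04$, and Lemma~\ref{lemma:five} gives the diagonal entries of $M$ as $-0.84$ and $1.04$, with errors below $0.03$. Hence $|\tr M|<1/2$. The characteristic polynomial of $M$ is then negative at $0$ and positive at $\pm1$, so that both eigenvalues lie in $(-1,1)$.

	It remains to check that $\kappa\ne0$. The nonzero vector $v=(I-M)^{-1}d$ satisfies $v=Mv+d$. By~\eqref{eq:M_five} and the form of $d$, its components satisfy $\xi_1+\gamma_1\eta_1+\xi_5=0$, which is the linearization of the first equation of~\eqref{eq:closing}. The linearization of the second one is $\Theta'(0)v=0$, and it cannot hold as well, by Lemma~\ref{lemma:five}. Thus $\kappa=\Theta'(0)v\ne0$.

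	Lemma~\ref{lemma:fold} now provides, for small $\varepsilon>0$, a fixed point $(\hat\ell,\hat B)$ of $T^5$ that is attracting among planar states and close to the cycle. It is attracting among all states, because $T^5$ is smooth near it and, in dimension two, maps all nearby states to planar ones. We apply Proposition~\ref{prop:persistence} to this state, with $Q(z)=I$ and
	\[
	r^\circ(x)=\Big(\sqrt{1-a}\,x_1,\ \sqrt{1+b}\,x_2,\ 1+\tfrac12(ax_1^2-bx_2^2),\ 0\Big).
	\]
	For $r$ near $r^\circ$ on $D$, a run of Algorithm~\ref{algo:sized} started close to $x_*$ in a state near $(\hat\ell,\hat B)$ then has all the properties in the statement. Along this run, the error of the corrected model is less than $1.5$ times that of the GN model. The adaptive method therefore follows the same run once it is in such a state and uses the corrected model.

	\emph{The initial phase.} The matrix $\hat B$ is close to $\diag(a,\alpha_1-\bar b)$, and is thus indefinite. Choose unit vectors $w$ and $u$ with $\langle w,\hat Bw\rangle<0$ and $\langle u,\hat Bu\rangle=0$, and a vector $\hat y\perp u$ with $\inner{\hat y}{w}>0$. Let $x_2\in\hat\ell$ be nonzero and close to the origin, and set $x_1=x_2-3w$, $x_0=x_1-4w$. We prescribe the residual and the Jacobian at $x_1$, and then at $x_0$.

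	For $k=1$ and then $k=0$, suppose that $r_{k+1}\ne0$ and $J_{k+1}$ are given. Let $\rho\in\RR^4$ be orthogonal to $r_{k+1}$, with $\|\rho\|^2=\|r_{k+1}\|^2-\langle s_k,\hat Bs_k\rangle$. Let $U\in\RR^{4\times2}$ have orthonormal columns that are orthogonal to both $\rho$ and $r_{k+1}$. For a matrix $W\succ0$, set
	\[
	J_k=\frac{r_{k+1}\big(g_{k+1}-\hat Bs_k\big)^\top}{\|r_{k+1}\|^2}+UW^{1/2},\qquad r_k=\rho-J_ks_k.
	\]
	Then $J_k$ has full column rank, $J_k^\top\rho=0$ and $r_k\ne0$. Hence $s_k$ minimizes $m_k^{\mathrm{GN}}$, and
	\begin{equation}\label{eq:initial_phase}
		\tilde y_k=\hat Bs_k,\qquad\varphi(x_{k+1})=m_k^{\mathrm{GN}}(s_k)+\tfrac12\langle s_k,\hat Bs_k\rangle<m_k^{\mathrm{GN}}(s_k).
	\end{equation}
	The vector $y_k=g_{k+1}+J_k^\top J_ks_k$ is the sum of $Ws_k$ and of a vector independent of $W$. Since $Ws_k$ can be any vector having a positive inner product with $s_k$, we can choose $W$ so that $y_k$ is a large positive multiple of $\hat y$. Using cutoff functions supported near $x_0$ and $x_1$, we obtain a smooth function $r$ that takes these data and coincides with $r^\circ$ on $D$.

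	Run the adaptive method on $r$ from $x_0$. The first step leads to $x_1$. The range of $\Pi_0^\top$ is spanned by $u$, so that~\eqref{eq:product_form} gives $B_1=\hat B-\Pi_0\hat B\Pi_0^\top=\hat B$. The two models coincide at this iteration, and the GN model is kept. The second step leads to $x_2$, with $\tau_1=1$ and $B_2=\hat B$. By~\eqref{eq:initial_phase}, the corrected model predicts $\varphi(x_2)$ exactly whereas the GN model does not. The method thus switches to the corrected model, in the state $(\hat\ell,\hat B)$. Under small perturbations of $(r,x_0)$, the models still coincide at the first iteration, the switch still occurs at the second one, and $(x_2,B_2)$ varies continuously. The theorem follows.
\end{proof}

A Euclidean trust region remains inactive along these runs if it contains $s_0$ and if, after a step that achieves more than its predicted decrease, its radius is at least the length of that step. Since polynomials are dense in $C^2(D',\RR^4)$, the residuals in Theorem~\ref{theo:adaptive} may be taken to be polynomials.

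\section*{Conclusion}

The sizing factor of NL2SOL interprets a small residual curvature along one step as evidence that the whole second-order term is small. Near the true matrix, this inference is harmless when that term is definite or zero. In general it is not, and the method can converge linearly on open sets of problems, with or without model selection. Tying the sizing to the decrease of the objective, through the hybrid test used in~\cite{fx,bbd}, restores local superlinear convergence at no extra cost (Corollary~\ref{coro:remedy}).

Our theorems concern the iterations defined in Section~\ref{sec:algorithm}, and not every heuristic of a particular implementation. They do not say how often the failure occurs in applications. In particular, it remains open whether the exact iteration fails from most starting points when $n$ is large and $S_*$ is indefinite.

\clearpage

\section*{Appendix}

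\appendix

\section{The cycle of length five}\label{appendix:cycle}

We prove Lemma~\ref{lemma:five}. Let
\[
v=\Big(\log\frac{t_1}{0.46258},\ \log\frac{\alpha_1}{1.8148}\Big),\qquad F(v)=\Big(\log\big(t_5t_1(1+\alpha_1)\big),\ \sum_{k=1}^5\arctan t_k-\pi\Big),
\]
where the $t_k$ are given by~\eqref{eq:free}. Conditions~\eqref{eq:closing} read $F(v)=0$, and Table~\ref{tab:cycle} shows that $\|F(0)\|_\infty<10^{-5}$. We look for a zero in the box $\|v\|_\infty\le10^{-4}$.

We first bound the variations over this box. The derivative of $h_k$ with respect to $\log t_k$ is at most $1/2$, and that of $\gamma_k$ with respect to $\log\alpha_k$ is at most $1/4$. We take absolute values in~\eqref{eq:variations} and proceed in the order $\alpha_2,t_2,\ldots,\alpha_5,t_5$. This shows that $h_k$ and $\gamma_k$ stay within $5\times10^{-4}$ of the entries of Table~\ref{tab:cycle}, and that the logarithms differ from their values at $v=0$ by at most the following multiples of $10^{-4}$:
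\[
\begin{array}{c|ccccc}
	k&1&2&3&4&5\\\hline
	\log\alpha_k&1&1.4&3.0&4.8&9.7\\
	\log t_k&1&1.9&3.2&5.0&7.3
\end{array}
\]

Next, we run~\eqref{eq:variations} from $(\xi_1,\eta_1)=(1,0)$ and from $(0,1)$, which gives
\[
\begin{array}{c|rrrrr}
	k&1&2&3&4&5\\\hline
	\xi_k&1&-0.789&0.640&-0.627&0.487\\
	\eta_k&0&-0.353&0.324&-0.033&0.590\\\hline
	\xi_k&0&-0.599&-0.098&-0.499&0.011\\
	\eta_k&1&1.000&1.514&1.569&2.065
\end{array}
\]
Propagating the uncertainty $5\times10^{-4}$ on $h_k$ and $\gamma_k$ bounds the errors in the columns $k=2,3,4,5$ by $0.002$, $0.003$, $0.005$ and $0.01$ respectively, throughout the box.

The variations of the two components of $F$ are $\xi_5+\xi_1+\gamma_1\eta_1$ and $\sum_kt_k\xi_k/(1+t_k^2)$. On the box, each entry of $F'$ is therefore within $0.03$ of the corresponding entry of
\[
Z=\begin{pmatrix}1.487&0.656\\0.200&-0.585\end{pmatrix},\qquad\text{where }\|Z^{-1}\|_\infty<2 .
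\]
The map $v\mapsto v-Z^{-1}F(v)$ thus has a differential of $\ell_\infty$ operator norm at most $0.12$, and it moves the origin by less than $2\times10^{-5}$. It is a contraction of the box into itself. Its fixed point is a zero of $F$, at which $F'$ is nonsingular and all the bounds above hold. This proves the lemma. \qed

\end{document}
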